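\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\bar\psi}
\newcommand{\cc}{\mathsf{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{On the higher moments of the determinant of random symmetric, Wigner, and Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each fixed $k$, we study the $k$th moment of the determinant of an $n\times n$ Hermitian matrix with i.i.d.\ entries above the diagonal ($2k$ finite moments) and i.i.d.\ entries on the diagonal ($k$ finite moments). We express it exactly through the $n$th power of an operator which does not depend on $n$, and we draw three consequences. For symmetric matrices with centered off-diagonal entries, we find the generating functions of the third and fourth moments as explicit averages over three and four real variables. For symmetric and Wigner matrices, we prove that every moment satisfies a linear recurrence in $n$ with polynomial coefficients, and we show that this can fail for Hermitian matrices. Finally, we find the leading asymptotics of the $k$th moment for every $k\ge2$, with the constant and for any complex mean, whenever the off-diagonal entries have nonconstant real part. We do the same for real skew-symmetric matrices.
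\end{abstract}

\tableofcontents

\section{Introduction}

The moments of the determinant are among the few statistics of a non-Gaussian random matrix for which one can hope for exact answers. For matrices with i.i.d.\ entries and no symmetry, the fourth moment goes back to Nyquist, Rice, and Riordan \cite{NRR}, and the sixth moment for an arbitrary distribution was obtained only recently \cite{BLP6}.

Under a symmetry constraint, the exact results for general entries stop, as far as we know, at the second moment. Beck, Lv, and Potechin \cite{BLP} unified and extended the formulas of Zhurbenko \cite{Zh}, G\"otze and K\"osters \cite{GK}, and K\"osters \cite{Ko}. They expand the second moment into multi-graphs and list all connected components, each of which has the shape of a path or a cycle. They point out that the higher moments are poorly understood, and that their method needs the mean of the entries to be real. Already for the third moment no similar list is available, since every connected cubic graph with a proper $3$-edge-coloring gives a component.

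In this work we treat all moments and all means. Instead of listing components, we build the multi-graph one vertex at a time. We first describe the models and what was known about them, and then state our results.

\subsection{Symmetric, Wigner, and Hermitian matrices}

Throughout, $k$ is fixed and $Z$ is an $n\times n$ Hermitian matrix whose entries on and above the diagonal are independent. The entries above the diagonal share one distribution and the diagonal entries share another. Neither depends on $n$, and we always assume
\[
\E|Z_{12}|^{2k}<\infty,\qquad \E|Z_{11}|^k<\infty .
\]

\begin{definition}
For $p,q,l\le k$, we define the cumulants $\kappa_{pq}$ and $d_l$ by the formal expansions
\[
\log\E e^{uZ_{12}+v\overline Z_{12}}=\sum_{p,q}\kappa_{pq}\frac{u^pv^q}{p!\,q!},
\qquad \log \E e^{uZ_{11}}=\sum_l d_l\frac{u^l}{l!}.
\]
Thus $\kappa_{10}$ is the mean of $Z_{12}$ and $\kappa_{11}$ is its variance. We write $\sigma=\kappa_{20}$.
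\end{definition}

\begin{definition}
Let $f_k(n)=\E[\det(Z)^k]$ and $F_k(t)=\sum_nf_k(n)t^n/n!$. Given numbers $a_r,c_r$ for $r\in[k]=\{1,\dots,k\}$, and writing $J$ for the all ones matrix, let
\[
h_k(n)=\E\prod_{r=1}^k\det(Z+a_rJ+c_r\,\mathrm{Id}).
\]
\end{definition}

\paragraph{Symmetric matrices}
Here $Z_{12}$ is real, and we write $\kappa_{p+q}$ for $\kappa_{pq}$. The function $F_2$ is given in \cite{Zh} for centered entries and in \cite{BLP} in general. For Gaussian entries, Br\'ezin and Hikami \cite{BH2} write the higher correlation functions as integrals over quaternionic $k\times k$ matrices.

\paragraph{Wigner matrices}
As in \cite{BLP}, this means that the real and imaginary parts of $Z_{12}$ are independent. We allow both to have nonzero mean. All moments are known for the Gaussian unitary ensemble (GUE) \cite{MN,BH1}. The closest earlier result for non-Gaussian entries is due to Shcherbina \cite{Sh}. When the real and imaginary parts have the same symmetric law, she found the bulk asymptotics of the correlation functions of every even order, including their dependence on the fourth cumulant.

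\paragraph{Hermitian matrices}
In general $\sigma$ need not be real, and then the order of the indices matters. Put
\begin{equation}\label{eq:Euler}
\mathcal E(t)=\frac{\sigma e^{\bar\sigma t}-\bar\sigma e^{\sigma t}}{\sigma-\bar\sigma},
\end{equation}
understood as $(1-\sigma t)e^{\sigma t}$ for real $\sigma$. Using Eulerian numbers, it is shown in \cite{BLP} that if all entries are centered, then
\begin{equation}\label{eq:BLP}
F_2(t)=\frac{\exp\big((d_2-\kappa_{11})t+\kappa_{22}t^2/2\big)}{\mathcal E(t)\,(1-\kappa_{11}t)\sqrt{1-\kappa_{11}^2t^2}}.
\end{equation}
A real mean is a perturbation of rank one. A non-real mean has rank of order $n$; see \cite{Mo} for the spectrum of models of this kind.

\subsection{Main results}

Everything below rests on an exact formula.

\begin{theorem}\label{thm:exact}
For every Hermitian model as above and all $a_r,c_r$,
\[
h_k(n)=(\mathcal T^n1)(0)\qquad(n\ge0),
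\]
where $\mathcal T$ is the differential operator \eqref{eq:T}. It acts on polynomials in $4^k-1$ variables, some of which anticommute, and it does not depend on $n$.
\end{theorem}

For symmetric matrices we obtain the analogues of Zhurbenko's formula for $k=3$ and $k=4$. Let $\Delta(q)=\prod_{r<s}(q_r-q_s)$. Let $\langle\,\cdot\,\rangle$ be the average over $q\in\mathbb R^k$ with density proportional to $\Delta(q)^4e^{-|q|^2/2}$, applied to each coefficient of a power series in $t$.

\begin{theorem}[Symmetric matrices]\label{thm:sym}
Let $Z$ be symmetric with $\E Z_{12}=0$. Put $\delta_l=d_l-2^{l-1}\kappa_l$ and $x_r=d_1+i\sqrt{\kappa_2}\,q_r$. Then, as formal power series,
\[
F_3(t)=(1+\kappa_3t)^7(1-\kappa_3t)^3e^{\delta_3t-\kappa_6t^2/2}
\Big\langle\exp\Big(tx_1x_2x_3+\sum_{r}\big(\delta_2tx_r+\tfrac12\kappa_4t^2x_r^2\big)\Big)\Big\rangle .
\]
Put also $W=1+\kappa_3\kappa_5t^2$, and $U_L=\delta_2+x_rx_s$ for $L=\{r,s\}\subset[4]$. Then
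\begin{align*}
F_4(t)={}&\frac{e^{\delta_4t+\kappa_8t^2/2}}{(1-\kappa_4t)^{43/2}(1+\kappa_4t)^{27/2}}
\bigg\langle\prod_{r}(W+\kappa_3tx_r)^4\Big(W^3-W\kappa_3^2t^2\sum_{s\ne r}x_s^2-2\kappa_3^3t^3\prod_{s\ne r}x_s\Big)\\
&\times\exp\Big(-2tx_1x_2x_3x_4+\sum_r\big(\delta_3tx_r-\tfrac12\kappa_6t^2x_r^2\big)
+\sum_{|L|=2}\frac{tU_LU_{[4]\setminus L}+\kappa_4t^2U_L^2}{2(1-\kappa_4^2t^2)}\Big)\bigg\rangle .
\end{align*}
\end{theorem}

A sequence $h(n)$ is \emph{P-recursive} if $\sum_{l=0}^Rp_l(n)h(n+l)=0$ for all $n\ge0$, for some polynomials $p_l$ which are not all zero.

\begin{theorem}[Wigner matrices]\label{thm:wigner}
\begin{enumerate}
\item[(a)] Suppose that $\kappa_{pq}$ is real whenever $p,q\le k$ and $p+q$ is even. This holds for all symmetric matrices and all Wigner matrices, with any mean. Then $h_k(n)$ is P-recursive for all $a_r,c_r$.
\item[(b)] Suppose that all entries are centered, $\sigma\notin\mathbb R$, $k\ge2$, and all $a_r=0$. Then for almost every $(c_1,\dots,c_k)\in\mathbb R^k$, the sequence $h_k(n)$ is not P-recursive.
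\end{enumerate}
\end{theorem}

For the asymptotics, we scale so that $\kappa_{11}=1$ and write $\E Z_{12}=a+ib$. Since $\det Z=\det\overline Z$, we may assume $b\ge0$. We have $|\sigma|\le1$. The value $\sigma=1$ means that $\operatorname{Im}Z_{12}$ is constant, and $\sigma=-1$ means that $\operatorname{Re}Z_{12}$ is constant.

\begin{definition}
Put $w=b-i(d_1-a)$ and
\[
\mu_n=\gamma_ne^{w\sqrt n-w^2/4},\qquad
\gamma_n=\begin{cases}(a+ib)/(2ib)&\text{if }b>0,\\ 1-ia\sqrt n&\text{if }b=0.\end{cases}
\]
Put $m=\lfloor k/2\rfloor$, $N_+=m(k-m)$, and $N_-=\binom k2-N_+$. For $\beta\in\{2,4\}$, put
\[
\Gamma_\beta=\binom km\frac{M_\beta(m)M_\beta(k-m)}{M_\beta(k)}\,2^{\beta N_+-(k+\beta N_-)/2},
\qquad M_\beta(l)=\prod_{j=1}^l\frac{(\beta j/2)!}{(\beta/2)!}.
\]
\end{definition}

\begin{theorem}[Hermitian matrices]\label{thm:herm}
Let $k\ge2$, $\kappa_{11}=1$, $b\ge0$, and $\sigma\ne-1$. As $n\to\infty$,
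\[
f_k(n)=L_n\,e^{m(d_2-1)+\binom k2\kappa_{22}/2}\Big(\frac ne\Big)^{kn/2}|\mu_n|^k\,\big(\vartheta_n+o(1)\big),
\]
where $\vartheta_n=1$ for even $k$, $\vartheta_n=2\cos(\pi n/2+\arg\mu_n)$ for odd $k$, and
\[
L_n=\begin{cases}
\Gamma_2\,\mathcal E(1)^{-N_+}\mathcal E(-1)^{-N_-}\;n^{N_+}&\text{if }\sigma\ne1,\\[2pt]
\Gamma_2\,e^{-m}\,2^{-N_-}b^{-N_+}\;n^{3N_+/2}&\text{if }\sigma=1,\ b>0,\\[2pt]
\Gamma_4\,e^{-m}\;n^{2N_+}&\text{if }\sigma=1,\ b=0.
\end{cases}
\]
\end{theorem}

A non-real mean therefore multiplies the $k$th moment by $e^{kb\sqrt n}$, up to a power of $n$. If it is added to a real symmetric matrix, it also moves the exponent in $L_n$ to the midpoint of the orthogonal and unitary values. The main example with $\sigma=-1$, which includes biased random tournaments, is covered by our last result.

\begin{theorem}[Skew-symmetric matrices]\label{thm:skew}
Let $k\ge2$. Let $Y$ be real and skew-symmetric, with i.i.d.\ entries above the diagonal having $2k$ finite moments, mean $b$, variance $1$, and fourth cumulant $\kappa_4$. As $n\to\infty$ through even values,
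\[
\E[\det(Y)^k]\sim 2^{k^2/2}\prod_{j=1}^{k-1}\frac{j!}{(2j)!}\cdot\big(e^{\kappa_4/2}n\big)^{\binom k2}\Big(\frac ne\Big)^{kn/2}\times
\begin{cases}1&\text{if }b=0,\\ 2^{-k}e^{k|b|\sqrt n-kb^2/4}&\text{if }b\ne0.\end{cases}
\]
\end{theorem}

\begin{remark}
We do not find the asymptotics for $\sigma=-1$ when $a\ne0$ or the diagonal is nonzero. Theorems \ref{thm:exact} and \ref{thm:wigner}(a) do apply in that case.
\end{remark}

Anticommuting variables and the reduction to $k\times k$ Gaussian matrices are standard in this subject \cite{BH1,BH2}. Representing the higher even cumulants by further Gaussian variables follows \cite{Sh}; see also \cite{Af}. Those variables are shared by all vertices, so they cannot see the order of the indices. The additional ingredients here are a finite-dimensional noncommutative algebra for the odd cumulants, including the mean, and an estimate for the order-dependent part of the even cumulants.

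\subsection{Organization}

Section \ref{sec:prelim} introduces our tools and proves Theorem \ref{thm:exact}. Theorem \ref{thm:sym} is proved in Section \ref{sec:sym} and Theorem \ref{thm:wigner} in Section \ref{sec:wigner}. Section \ref{sec:herm} proves Theorems \ref{thm:herm} and \ref{thm:skew}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Anticommuting variables}

Let $\psi$ stand for $2k$ anticommuting variables $\bp_1,\psi_1,\dots,\bp_k,\psi_k$. We call a polynomial in them a \emph{form}. Put $\nu_r=\bp_r\psi_r$ and $\nu=\sum_r\nu_r$, and let $\int F$ be the coefficient of $\nu_1\cdots\nu_k$ in $F$. When several mutually anticommuting copies $\psi^1,\dots,\psi^n$ are present, $\int$ extracts this coefficient for each copy. For any $n\times n$ matrices $Z^{(1)},\dots,Z^{(k)}$, we have the classical identity
\begin{equation}\label{eq:berezin}
\prod_r\det Z^{(r)}=\int\exp\Big(\sum_{r,j,j'}Z^{(r)}_{jj'}\,\bp^j_r\psi^{j'}_r\Big).
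\end{equation}
In the language of \cite{BLP}, $\bp_r^j\psi_r^{j'}$ is an edge of color $r$ from $j$ to $j'$. The operation $\int$ keeps the multi-graphs in which each color is a permutation, and it supplies their signs.

\begin{definition}
For two copies $\psi,\psi'$, put $u=\sum_r\bp_r\psi'_r$, $v=\sum_r\bp'_r\psi_r$, and $\omega_r=\bp_r\psi_r'+\bp_r'\psi_r$. Define
\[
K(\psi,\psi')=\sum_{p,q\le k}\kappa_{pq}\frac{u^pv^q}{p!\,q!}+\sum_ra_r\omega_r,\qquad
D(\psi)=\sum_{l\le k}d_l\frac{\nu^l}{l!}+\sum_r(a_r+c_r)\nu_r .
\]
Each term of $K$ has the same degree in $\psi$ as in $\psi'$. We write $K_l$ for the part where this degree is $l$, and $K_{\rm odd}$ and $K_{\rm even}$ for the sums of the $K_l$ over odd and even $l$.
\end{definition}

The elements $u,v,\nu$ are central and their $(k+1)$st powers vanish. Taking the expectation of \eqref{eq:berezin} entry by entry therefore gives
\begin{equation}\label{eq:pair}
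h_k(n)=\int\exp\Big(\sum_jD(\psi^j)+\sum_{j<j'}K(\psi^j,\psi^{j'})\Big).
\end{equation}

\subsection{Adding one vertex at a time}

For each of the $4^k-1$ nonconstant monomials $\psi^\alpha$, introduce a variable $\xi_\alpha$. It is central if $\psi^\alpha$ has even degree. The remaining $\xi_\alpha$ anticommute with each other and with all the variables $\psi$. Write
\[
\xi(\psi)=\sum_\alpha\xi_\alpha\psi^\alpha,\qquad K(\psi,\psi')=\sum_\alpha C_\alpha(\psi)\,\psi'^\alpha,\qquad
\partial(\psi)=\sum_\alpha C_\alpha(\psi)\frac{\partial}{\partial\xi_\alpha}.
\]
The exponential $e^{\partial(\psi)}$ is a finite sum, and it performs the substitution $\xi_\alpha\mapsto\xi_\alpha+C_\alpha(\psi)$. Define
\begin{equation}\label{eq:T}
\mathcal T=\int e^{D(\psi)}\,e^{\xi(\psi)}\,e^{\partial(\psi)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The substitution $e^{\partial(\psi)}$ sends $\xi(\psi')$ to $\xi(\psi')+K(\psi,\psi')$. By induction on $n$,
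\begin{equation}\label{eq:vertex}
e^{\xi(\psi^1)}e^{\partial(\psi^1)}\cdots e^{\xi(\psi^n)}e^{\partial(\psi^n)}\,1
=\exp\Big(\sum_j\xi(\psi^j)+\sum_{j<j'}K(\psi^j,\psi^{j'})\Big).
\end{equation}
Multiply by $\prod_je^{D(\psi^j)}$, apply $\int$, set $\xi=0$, and compare with \eqref{eq:pair}.
\end{proof}

\subsection{Odd and even cumulants}

From now on we apply this construction only to $K_{\rm odd}$, keeping only the anticommuting $\xi_\alpha$. The polynomials in these variables form a finite-dimensional space. Put
\[
\Phi(\psi)=\xi(\psi)+\partial(\psi)=\Phi_1(\psi)+\Phi_3(\psi)+\cdots,
\]
where $\Phi_l$ has degree $l$ in $\psi$. The coefficients of $\Phi$ generate a finite-dimensional algebra $\mathcal C$ of operators. On it we have the linear functional $\ell(X)=(X1)(0)$. The commutator $[\partial(\psi),\xi(\psi')]=K_{\rm odd}(\psi,\psi')$ is central, so
\begin{equation}\label{eq:comm}
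[\Phi(\psi),\Phi(\psi')]=K_{\rm odd}(\psi,\psi')-K_{\rm odd}(\psi',\psi),\qquad
e^{\xi(\psi)}e^{\partial(\psi)}=e^{\Phi(\psi)-K_{\rm odd}(\psi,\psi)/2}.
\end{equation}
In particular, coefficients of different $\Phi_l$ anticommute. Moving all derivatives to the right shows that $\Phi$ obeys Wick's formula under $\ell$, with covariance $K_{\rm odd}$.

By a \emph{Gaussian vector} we mean a complex linear image of a real standard Gaussian vector. Its covariance, taken without complex conjugation, can be any complex symmetric matrix.

\begin{proposition}\label{prop:mixed}
Let $A_1,\dots,A_n$ be even forms whose coefficients form a Gaussian vector. Suppose that $\E[A_j(\psi)A_{j'}(\psi')]=K_{\rm even}(\psi,\psi')$ for $j<j'$, and that $\E[A_j(\psi)^2]$ does not depend on $j$. Put
\[
\widetilde D=D-\tfrac12\E[A_j^2]-\tfrac12K_{\rm odd}(\psi,\psi),\qquad T_j=\int e^{A_j+\Phi+\widetilde D}\in\mathcal C .
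\]
Then $h_k(n)=\E\,\ell(T_1T_2\cdots T_n)$.
\end{proposition}

\begin{proof}
We have $\E\exp\sum_jA_j(\psi^j)=\exp\big(\sum_{j<j'}K_{\rm even}(\psi^j,\psi^{j'})+\frac12\sum_j\E[A_j(\psi^j)^2]\big)$. By \eqref{eq:vertex} and \eqref{eq:comm}, $\ell(e^{\Phi(\psi^1)}\cdots e^{\Phi(\psi^n)})$ is the corresponding expression for $K_{\rm odd}$. Multiplying both by $\prod_je^{\widetilde D(\psi^j)}$ gives the integrand of \eqref{eq:pair}.
\end{proof}

We always take the parts of $A_j$ of different degrees to be independent.

\begin{remark}\label{rem:inv}
Suppose that all $A_j$ contain the same summand $A$, independent of the other summands. The conditional expectation of $\ell(T_1\cdots T_n)$ given $A$ is then \eqref{eq:pair} with the extra factor $e^{\sum_jA(\psi^j)}/\E e^{\sum_jA(\psi^j)}$. Consider a linear substitution of $\psi$ with determinant $1$ which preserves $D$, $K$, and the covariance of $A$. Applying it to $A$ does not change this conditional expectation. We will use this to diagonalize $A$.
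\end{remark}

For a polynomial $P$ with coefficients in a normed algebra, let $P^\#(\chi)$ be the result of replacing each coefficient by its norm and each variable by its absolute value.

\begin{lemma}\label{lem:wick}
Let $\chi$ and $g$ be Gaussian vectors, with $g$ real and $|\E\chi_\alpha\chi_{\alpha'}|\le\E g_\alpha g_{\alpha'}$ for all $\alpha,\alpha'$. Then $\|\E P_1(\chi)\cdots P_n(\chi)\|\le\E P_1^\#(g)\cdots P_n^\#(g)$.
\end{lemma}

\begin{proof}
Expand into monomials and compare the two Wick expansions term by term.
\end{proof}

\subsection{The quadratic part}\label{sec:quad}

We have $K_2=\kappa_{11}uv+\frac12\sigma u^2+\frac12\bar\sigma v^2$, and
\[
uv=-\sum_{r,s}(\bp_r\psi_s)(\bp'_s\psi'_r),\qquad \tfrac12u^2=\sum_{r<s}(\bp_r\bp_s)(\psi'_s\psi'_r).
\]
If $Q$ is a $k\times k$ GUE matrix, with density proportional to $e^{-\tr Q^2/2}$, then the form $i\sum Q_{rs}\bp_r\psi_s$ has covariance $uv$.

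We call $\sum_{r<s}(\phi_{rs}\bp_r\bp_s+\phi'_{rs}\psi_s\psi_r)$ a \emph{pair form}. A \emph{pair field with covariance $\Sigma$} is a Gaussian family of pair forms $\phi_j$ whose only nonzero covariances are $\E[\phi_{j,rs}\phi'_{j',rs}]=\Sigma_{jj'}$. It satisfies $\E[\phi_j(\psi)\phi_{j'}(\psi')]=\frac12\Sigma_{jj'}u^2+\frac12\Sigma_{j'j}v^2$.

When $\sigma=\kappa_{11}=1$, the two parts combine. Let $\Psi$ be the column $(\psi_1,\dots,\psi_k,\bp_1,\dots,\bp_k)$ and $\overline\Psi$ the row $(\bp_1,\dots,\bp_k,-\psi_1,\dots,-\psi_k)$. Then $\overline\Psi\Psi'=u+v$, and $\frac12(u+v)^2$ is the covariance of
\begin{equation}\label{eq:GSE}
A[H]=\tfrac i2\,\overline\Psi H\Psi,\qquad H=\begin{pmatrix}Q&B\\B^*&Q^T\end{pmatrix},
\end{equation}
where $B$ is skew-symmetric with standard complex Gaussian entries. The matrix $H$ belongs to the Gaussian symplectic ensemble \cite{Me}. Thus $H=U\operatorname{diag}(q,q)U^*$, where $U$ is Haar distributed in the compact symplectic group, and $q$ is independent of $U$ with density proportional to $\Delta(q)^4e^{-|q|^2/2}$. The substitution $\Psi\mapsto U\Psi$ has determinant $1$, preserves $u+v$ and $\nu$, and turns $A[H]$ into $\sum_riq_r\nu_r$.

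\section{Symmetric matrices}\label{sec:sym}

In this section we prove Theorem \ref{thm:sym}. After the quadratic part is diagonalized, the other variables enter at most quadratically, so they can be integrated out exactly.

\subsection{Decomposition into sectors}

We have $K=\sum_l\kappa_l(u+v)^l/l!$, which is symmetric in $\psi$ and $\psi'$. In Proposition \ref{prop:mixed} we may therefore take all $A_j$ equal. Then all $T_j$ equal one element $T$, and $\widetilde D=\sum_l\delta_l\nu^l/l!$. By Remark \ref{rem:inv} and \eqref{eq:GSE}, and since $\kappa_1=0$,
\[
F_k(t)=\big\langle\E\,\ell(e^{tT})\big\rangle,\qquad
T=\int\exp\Big(\sum_rx_r\nu_r+\sum_{I,L}Y_{I,L}\prod_{r\in L}\nu_r\Big).
\]
The second sum collects the terms of $A_j+\Phi+\widetilde D$ of degree at least $3$. It runs over disjoint sets $I,L\subseteq[k]$ with $|I|+2|L|\ge3$. Each monomial of $Y_{I,L}$ contains exactly one of $\bp_r,\psi_r$ for each $r\in I$, and no other variable. We call $I$ the \emph{sector} of $Y_{I,L}$.

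By \eqref{eq:comm}, the $Y_{I,L}$ commute. Under $\E\ell$ they behave as independent Gaussian variables. Indeed, from $e^{t(u+v)}=\prod_r(1+t\omega_r-t^2\nu_r\nu_r')$ we see that different ones are uncorrelated and that $Y_{I,L}$ has covariance
\[
(-1)^{|L|}\kappa_{|I|+2|L|}\prod_{r\in I}\omega_r .
\]
They are centered, except that $Y_{\emptyset,L}$ has mean $\delta_{|L|}$. For $Y,Y'$ in sector $I$, let $(Y,Y')$ be the coefficient of $\prod_{r\in I}\nu_r$ in $YY'$.

\begin{proposition}\label{prop:loops}
Let $Y_1,Y_2,\dots$ be finitely many centered variables of sector $I$, with covariances $C_{\alpha\alpha'}\prod_{r\in I}\omega_r$, and let $N$ be a symmetric matrix. Then
\[
\E\ell\exp\Big(\frac t2\sum_{\alpha,\alpha'}N_{\alpha\alpha'}(Y_\alpha,Y_{\alpha'})\Big)=\det\big(1-(-1)^{|I|}tCN\big)^{-(-2)^{|I|}/2}.
\]
\end{proposition}

\begin{proof}
The logarithm of the left side is the sum over connected Wick pairings, and these are cycles. The cycles of length $l$ contribute $\frac1{2l}\tr(tCN)^l$, times a factor for each color $r\in I$. This factor is the coefficient of $\nu_r^1\cdots\nu_r^l$ in $\omega_r(\psi^1,\psi^2)\cdots\omega_r(\psi^l,\psi^1)$. It equals $2(-1)^{l-1}$, since the cycle has two orientations, each of sign $(-1)^{l-1}$. Summing over $l$ gives the result.
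\end{proof}

Now let $k\le4$. The total degree is at most $8$, so each term of $T$ contains at most two of the $Y_{I,L}$. A term with one of them survives only if $I=\emptyset$. A term with two survives only if their sectors agree. Hence $\E\ell(e^{tT})$ is a product over sectors.

\subsection{Third and fourth moments}

\paragraph{Nonempty sectors}
Table \ref{tab} lists the terms of $T$ in each nonempty sector that contributes, together with the factor given by Proposition \ref{prop:loops}. We abbreviate $Y_{I,L}$ to $Y_L$, and $s,s',s''$ denote distinct elements of $[k]\setminus I$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}\hline
$k$&$|I|$&terms of $T$&factor\\\hline
3&3&$\frac12(Y_\emptyset,Y_\emptyset)$&$(1+\kappa_3t)^4$\\
3&1&$(Y_s,Y_{s'})$&$1-\kappa_3^2t^2$\\\hline
4&4&$\frac12(Y_\emptyset,Y_\emptyset)$&$(1-\kappa_4t)^{-8}$\\
4&3&$\frac12x_s(Y_\emptyset,Y_\emptyset)+(Y_\emptyset,Y_s)$&$(W+\kappa_3tx_s)^4$\\
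4&2&$(Y_s,Y_{s'})$&$(1-\kappa_4^2t^2)^{-2}$\\
4&1&$\sum_s\big[x_s(Y_{s'},Y_{s''})+(Y_s,Y_{s's''})\big]$&$W^3-W\kappa_3^2t^2\sum_sx_s^2-2\kappa_3^3t^3\prod_sx_s$\\\hline
\end{tabular}
\caption{The contribution of one nonempty sector}\label{tab}
\end{table}

For the last row, let $X$ be the $3\times3$ matrix with zero diagonal and $X_{s's''}=x_s$. The determinant in Proposition \ref{prop:loops} is then
\[
\det\begin{pmatrix}1-\kappa_3tX&-\kappa_3t\\ \kappa_5t&1\end{pmatrix}=\det(W-\kappa_3tX).
\]

\paragraph{The empty sector}
Here the $Y_L$ are scalar Gaussian variables with mean $\delta_{|L|}$ and variance $(-1)^{|L|}\kappa_{2|L|}$. The remaining terms of $T$ are
\begin{align*}
&x_1x_2x_3+\sum_rx_rY_{[3]\setminus r}+Y_{[3]}&&(k=3),\\
&-2x_1x_2x_3x_4+\sum(Y_{rs}+x_rx_s)(Y_{r's'}+x_{r'}x_{s'})+\sum_rx_rY_{[4]\setminus r}+Y_{[4]}&&(k=4),
\end{align*}
where the unlabeled sum runs over the three partitions of $[4]$ into pairs $\{r,s\},\{r',s'\}$. The linear terms are given by the Gaussian moment generating function. For the products we use that, for independent Gaussian $Y,Y'$ with means $U,U'$ and variance $\kappa$,
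\[
\E e^{tYY'}=(1-\kappa^2t^2)^{-1/2}\exp\frac{tUU'+\frac12\kappa t^2(U^2+U'^2)}{1-\kappa^2t^2}.
\]

\paragraph{Conclusion}
We multiply the factors of all sectors. For $k=3$ the nonempty sectors give $(1+\kappa_3t)^4(1-\kappa_3^2t^2)^3$. For $k=4$ the powers of $1\pm\kappa_4t$ combine to $(1-\kappa_4t)^{-8}(1-\kappa_4^2t^2)^{-12-3/2}$. Together with the other factors, this proves Theorem \ref{thm:sym}.\qed

\begin{example}
Take a zero diagonal and $\kappa_2=1$. Then
\[
f_4(2)=\E Z_{12}^8=\kappa_8+28\kappa_6+56\kappa_3\kappa_5+35\kappa_4^2+280\kappa_3^2+210\kappa_4+105 .
\]
The six nonconstant terms can be read off from $F_4$ using $\langle|q|^2\rangle=28$, $\langle q_1q_2\rangle=-2$, and $\langle q_1^2q_2^2\rangle=39$.
\end{example}

\section{Wigner matrices}\label{sec:wigner}

In this section we prove Theorem \ref{thm:wigner}. We use the facts that a sequence is P-recursive exactly when its ordinary generating function satisfies a nonzero linear differential equation with polynomial coefficients, and that the same holds for its exponential generating function \cite{St}.

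\subsection{Existence of a recurrence}

If $Z_{12}=X+iY$ with $X$ and $Y$ real and independent, then $\kappa_{pq}=\kappa_{p+q}(X)+i^{p-q}\kappa_{p+q}(Y)$. So symmetric and Wigner matrices satisfy the hypothesis of (a).

Since $\kappa_{qp}=\overline{\kappa_{pq}}$, this hypothesis says that $K_{\rm even}$ is symmetric. We may again take all $A_j$ equal, although $K_{\rm odd}$ need not be symmetric. Proposition \ref{prop:mixed} becomes
\[
h_k(n)=\E\,\ell\big(T(g)^n\big),
\]
where $g\in\mathbb R^d$ is a standard Gaussian vector and $T(g)$ is a square matrix of polynomials. Neither $d$ nor $T$ depends on $n$.

We now use the counting argument of Lipshitz \cite{Li}, which is also behind Gessel's recurrences for regular graphs \cite{Ge}. Let
\[
\Omega(t,g)=\ell\big((1-tT(g))^{-1}\big)e^{-|g|^2/2},\qquad P_0(t,g)=\det(1-tT(g)).
\]
There are $\binom{R+d+2}{d+2}$ operators $t^p\partial_t^{p'}\partial_g^\alpha$ with $p+p'+|\alpha|\le R$. Each maps $\Omega$ to $PP_0^{-R-1}e^{-|g|^2/2}$ for some polynomial $P(t,g)$ of degree $O(R)$. These polynomials lie in a space of dimension $O(R^{d+1})$. For large $R$ there is therefore a nontrivial relation
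\[
\sum_\alpha\mathcal L_\alpha(t,\partial_t)\,\partial_g^\alpha\Omega=0 .
\]
Choose $\alpha_0$ with $\mathcal L_{\alpha_0}\ne0$ and $|\alpha_0|$ minimal. Expand the relation in powers of $t$, multiply it by $g^{\alpha_0}$, and integrate each coefficient over $\mathbb R^d$. Each coefficient is a polynomial times $e^{-|g|^2/2}$, so we may integrate by parts. Only $\alpha=\alpha_0$ survives, and we get $\mathcal L_{\alpha_0}\sum_nh_k(n)t^n=0$. This proves (a).

\subsection{Failure for non-real $\sigma$}

If $\sigma\notin\mathbb R$, then $\mathcal E$ has infinitely many zeros, so the continuation of \eqref{eq:BLP} has infinitely many poles. A solution of a linear differential equation with polynomial coefficients has only finitely many singular points. Hence $f_2(n)$ is not P-recursive.

Let $\mathcal V_R$ be the set of sequences which satisfy a nontrivial recurrence of order and degree at most $R$. It is defined by the vanishing of determinants in the terms of the sequence. So it is closed under termwise limits, and the set of $c\in\mathbb R^k$ with $h_k\in\mathcal V_R$ is algebraic. If this set had positive measure, it would be all of $\mathbb R^k$. Since $\mathcal V_R$ is also closed under multiplication by $\lambda^n$ for $\lambda\ne0$, it would then contain
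\[
f_2(n)=\lim_{c_3,\dots,c_k\to\infty}(c_3\cdots c_k)^{-n}\,h_k(n)\big|_{c_1=c_2=0},
\]
which is impossible. Taking the union over $R$ proves (b).\qed

\section{Hermitian matrices}\label{sec:herm}

In this section we prove Theorems \ref{thm:herm} and \ref{thm:skew}. We condition on the eigenvalues $q_r$ of the quadratic part, which concentrate near $\pm\sqrt n$. We bound the conditional expectation for all $q$ and compute its limit near these points.

Throughout, $a_r=c_r=0$, $\kappa_{11}=1$, $b\ge0$, $\eps=n^{-1/2}$, and $n$ is large. The constants $c,C>0$ do not depend on $n$.

\subsection{Setup}

Let $\Sigma_n$ be the $n\times n$ matrix with $0$ on the diagonal, $\sigma$ above it, and $\bar\sigma$ below it. Let $M=\E Z$. A matrix with $x$ on the diagonal, $p$ above it, and $p'$ below it has determinant
\begin{equation}\label{eq:det}
\frac{p(x-p')^n-p'(x-p)^n}{p-p'},
\end{equation}
understood as a limit if $p=p'$. (Adding $tJ$ makes the determinant an affine function of $t$, and the matrix is triangular at $t=-p$ and at $t=-p'$.) It follows that $\det(1-t\Sigma_n/n)\to\mathcal E(t)$ locally uniformly. It also follows that, for fixed real $y$,
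\begin{equation}\label{eq:mean}
\det\Big(1+\frac{M}{i(\sqrt n+y)}\Big)\sim\mu_n\,e^{-wy-w^2/4}.
\end{equation}
Replacing $i$ by $-i$ on the left gives the complex conjugate.

Counting the ascents of the six cyclic orders of four indices gives
\[
n^{-4}\tr\Sigma_n^4\to(\sigma^3\bar\sigma+4|\sigma|^4+\sigma\bar\sigma^3)/6 .
\]
If $\sigma\ne\pm1$, this limit is less than $1$. So there is $\rho<1$ such that
\begin{equation}\label{eq:norm}
\|\Sigma_n\|\le\rho n\quad\text{for all large }n.
\end{equation}
By Hurwitz's theorem, $\mathcal E$ then has no zeros in $|t|<1/\rho$.

We apply Proposition \ref{prop:mixed} and substitute $\eps^{1/2}\psi$ for $\psi$. This gives $f_k(n)=n^{kn/2}\,\E\,\ell(T_1\cdots T_n)$, where now
\begin{equation}\label{eq:scaled}
T_j=\int\exp\Big(\eps A_j^{(2)}+\eps^2\chi_j'+\sum_{l\text{ odd}}\eps^{l/2}\Phi_l+\sum_l\eps^l\delta_l\frac{\nu^l}{l!}\Big).
\end{equation}
Here $A_j^{(2)}$ is the quadratic Gaussian form, and $\chi_j'$ collects the Gaussian forms of degree at least $4$. The coefficients of the $\chi'_j$ have bounded covariances, which we take to be zero within each vertex $j$. The constants $\delta_l$ are now defined by $\widetilde D=\sum_l\delta_l\nu^l/l!$. We have $\delta_1=d_1-a$, and $\delta_2$ will depend on our choice of $A_j^{(2)}$.

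\subsection{The algebra of the mean}

Write $\Phi_1=\sum_r(\bp_r\eta_r+\bar\eta_r\psi_r)$. By \eqref{eq:comm},
\[
\eta_r\bar\eta_r+\bar\eta_r\eta_r=2ib,
\]
and all other anticommutators of these $2k$ operators vanish. We choose a submultiplicative norm on $\mathcal C$ as follows.

\paragraph{Non-real mean}
If $b>0$, write $\eta_r=\sqrt{2ib}\,\cc_r$ and $\bar\eta_r=\sqrt{2ib}\,\cc_r^*$. The $\cc_r,\cc_r^*$ satisfy the canonical anticommutation relations, so they generate the algebra of $2^k\times2^k$ matrices. We choose an inner product for which $\cc_r^*$ is the adjoint of $\cc_r$, and use the operator norm.

\paragraph{Real mean}
If $b=0$, the $\eta_r,\bar\eta_r$ generate an exterior algebra, and multiplying all of them by a constant is an automorphism of $\mathcal C$. We transport a fixed operator norm by such an automorphism, so that $\eta_r$ and $\bar\eta_r$ have norms of order $\eps^{1/2}$. On a monomial of degree $2l\le2k$ in these operators, $\ell$ is $O(|a|^l)$. Hence $\|\ell\|\le C(1+|a|/\eps)^k$.

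\medskip
In both cases, $\|\ell\|\le C|\gamma_n|^k$. For a quadratic form $A$, define
\[
\Pf A=\int e^A,\qquad S(A)=\int e^{A+\eps^{1/2}\Phi_1+\eps\delta_1\nu},\qquad
X(A)=\frac1{\Pf A}\int\big(\delta_1\nu+\tfrac12\Phi_1^2\big)e^A .
\]
If $A=\sum_rx_r\nu_r$, then
\begin{equation}\label{eq:Sdiag}
S(A)=\prod_r\Big(x_r+\eps\delta_1+\frac\eps2[\eta_r,\bar\eta_r]\Big),\qquad \ell(S(A)^n)=\prod_r\det(x_r+\eps M).
\end{equation}
The second identity is Proposition \ref{prop:mixed} for the deterministic matrix $\eps M$. Let $A_\tau=\sum_ri\tau_r\nu_r$ for $\tau\in\{\pm1\}^k$. When $b>0$ we have $X(A_\tau)=\sum_r\tau_r(b[\cc_r,\cc_r^*]-i\delta_1)$, and the $[\cc_r,\cc_r^*]$ are commuting Hermitian involutions. When $b=0$, $X(A_\tau)$ is an imaginary scalar up to $O(\eps)$. In both cases,
\begin{equation}\label{eq:Xdiag}
\|1+\eps X(A_\tau)\|\le1+\eps kb+C\eps^2 .
\end{equation}

\subsection{A bound for one vertex}

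Let $|A|$ be the Euclidean norm of the coefficients of a form $A$. A quadratic form corresponds to a skew-symmetric $2k\times2k$ matrix, with singular values $s_1,s_1,\dots,s_k,s_k$. We have $|\Pf A|=\prod_rs_r$ and $|A|^2=\sum_rs_r^2$. Put $\dist(A)^2=\sum_r(s_r-1)^2$. By the Hoffman--Wielandt inequality for singular values, $\dist$ is $1$-Lipschitz.

\begin{lemma}\label{lem:vertex}
Let $A$ be a quadratic form with pair part $\eps\phi$. Let $A_0$ be a quadratic form with $\dist(A_0)=0$ and $\|1+\eps X(A_0)\|\le1+\eps\Lambda+C\eps^2$, where $\Lambda\ge0$. Write the element \eqref{eq:scaled} with quadratic part $A+\eps\chi$, where $\chi$ is a pair form, as $S(A)+V$. Regard $V$ as a polynomial in the coefficients of $\chi$ and $\chi'$. Then
\[
\|S(A)\|+2V^\#\le\exp\Big(\frac{|A|^2-k}2-\frac{\dist(A)^2}4+\eps\Lambda+C\eps|A-A_0|+C\eps^2\big(1+|\phi||\chi|+|\chi|^2+|\chi'|\big)\Big).
\]
\end{lemma}

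\begin{proof}
Let $\mathcal B=\exp(\frac12(|A|^2-k)-\frac14\dist(A)^2)$. Since $\log s\le s-1=\frac12(s^2-1-(s-1)^2)$, we have $|\Pf A|\le\mathcal B$. Since $\dist(A)^2\le|A|^2+k$, we also have $(1+|A|)^k\le C\mathcal B$.

Now $S(A)=\Pf A\,(1+\eps X(A))+O(\eps^2\mathcal B)$. The expression $\Pf A\,(X(A)-X(A_0))$ is a polynomial in $A$ of degree at most $k$, with bounded coefficients, which vanishes at $A_0$. Therefore
\[
\|S(A)\|\le\mathcal B\,\big(1+\eps\Lambda+C\eps|A-A_0|+C\eps^2\big).
\]

Next put $\mathcal F=\eps^2(1+|\phi||\chi|+|\chi|^2+|\chi'|)$ and consider the terms of $V$. The odd forms $\Phi_l$ occur an even number of times in each term.
\begin{itemize}
\item A term without $\chi$ and $\chi'$ is $O(\eps^2\mathcal B)$.
\item The term $\eps\int\chi e^A$ vanishes when $\phi=0$, since the numbers of barred and unbarred variables do not match. So it is $O(\eps^2|\phi||\chi|\mathcal B)$.
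\item Any other term which is linear in $\chi$ and free of $\chi'$ is $O(\eps^2|\chi|\mathcal B)$.
\item Each remaining term is $O(\mathcal B)$ times a monomial in $\eps|\chi|$ and $\eps^2|\chi'|$ which is divisible by $\eps^2|\chi|^2$ or by $\eps^2|\chi'|$.
\end{itemize}
Thus $2V^\#\le C\mathcal B\mathcal Fe^{\mathcal F}$. The lemma follows from $1+C\mathcal Fe^{\mathcal F}\le e^{(C+1)\mathcal F}$.
\end{proof}

\subsection{Conditioning on the eigenvalues}

For $q\in\mathbb R^k$, write $q_r=\tau_r(\sqrt n+y_r)$, where $\tau_r$ is the sign of $q_r$. Put $t_{rs}=-\tau_r\tau_s$. For $z\in\mathbb C$, let $G_n(q,z)$ be the value of $\E\,\ell(T_1\cdots T_n)$ when $A_j^{(2)}$ is $\sum_riq_r\nu_r$ plus a pair field with covariance $z\Sigma_n$. It is a polynomial in $z$.

\begin{proposition}\label{prop:cond}
Suppose that $z=0$, or that $z=1$ and $\sigma\ne\pm1$.
\begin{enumerate}
\item[(a)] For all $q$, we have $|G_n(q,z)|\le C|\mu_n|^k\exp\big(\frac12|q|^2-\frac12kn-c|y|^2\big)$.
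\item[(b)] For fixed $\tau$ and $y$,
\[
G_n(q,z)\sim\Theta(z)\prod_r\det\big(\eps(iq_r+M)\big),\qquad
\Theta(z)=\prod_{r<s}\frac{e^{\delta_2t_{rs}+\kappa_{22}/2}}{\mathcal E(zt_{rs})}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We prove both parts for small $|z|$ and any $\sigma$, and also on a disc $|z|<z_0$ with $z_0>1$ when $\sigma\ne\pm1$. In the second case, choose $z_0>1$ and $\theta\in(0,1)$ with $(1+2\theta)z_0\rho<1$. In the first, take $\theta=\frac12$.

\paragraph{The upper bound}
Split $[n]$ into $R$ intervals of length $n/R+O(1)$, where $R$ is a constant chosen below. Write the pair field as a sum $\phi_j+\chi_j$ of independent pair fields. The field $\phi_j$ is constant on each interval and has covariance $z\Sigma_R$ between intervals. The field $\chi_j$ carries the covariances inside the intervals.

If $R=1$, we take $\phi=0$. Otherwise write $z\Sigma_R=\sum_\alpha\lambda_\alpha e_\alpha e_\alpha^*$ with orthonormal $e_\alpha$. For each $r<s$, take
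\[
\phi_{\cdot,rs}=\sum_\alpha\sqrt{\lambda_\alpha}\,\zeta_{\alpha,rs}\,e_\alpha,\qquad
\phi'_{\cdot,rs}=\sum_\alpha\sqrt{\lambda_\alpha}\,\overline{\zeta_{\alpha,rs}\,e_\alpha},
\]
where $\zeta$ is a complex vector with density proportional to $e^{-|\zeta|^2}$. For large $R$, \eqref{eq:norm} gives
\begin{equation}\label{eq:phi}
\frac1n\sum_j|\phi_j|^2\le(2+o(1))\,z_0\rho\,|\zeta|^2 .
\end{equation}

Condition on $\zeta$ and apply Lemma \ref{lem:wick}. We may replace every coefficient of $\chi_j$ by $|z|^{1/2}g_{I(j)}$ and every coefficient of $\chi_j'$ by $Cg_0$. Here $g_0,\dots,g_R$ are independent standard Gaussian variables and $I(j)$ is the interval containing $j$.

Then apply Lemma \ref{lem:vertex} at each vertex, with $A=\eps(\sum_riq_r\nu_r+\phi_j)$, $A_0=A_\tau$, and $\Lambda=kb$, as \eqref{eq:Xdiag} allows. We have
\[
|A|^2=\frac{|q|^2+|\phi_j|^2}n,\qquad |A-A_\tau|\le\eps(|y|+|\phi_j|),\qquad
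\dist(A)^2\ge\frac\theta n\Big(\frac{|y|^2}2-|\phi_j|^2\Big),
\]
where the last inequality uses $\eps|y|\le\dist(A)+\eps|\phi_j|$. Multiply over $j$, and absorb the terms linear in $|y|$ and $|\phi_j|$ by Young's inequality. Since $\|\ell\|e^{kb\sqrt n}\le C|\mu_n|^k$, we obtain the bound in (a) multiplied by
\[
\E\exp\Big(C|g_0|+\frac1n\sum_j\Big[\big(\tfrac12+\theta\big)|\phi_j|^2+C_\theta|z|\,g_{I(j)}^2\Big]\Big),
\]
where $C_\theta$ does not depend on $R$. By \eqref{eq:phi}, this expectation is bounded in $n$ as soon as $C_\theta|z|/R\le\frac14$. For small $|z|$ we take $R=1$. For $|z|<z_0$ we take $R$ large. This proves (a).

\paragraph{The limit for small $z$}
Take $R=1$, and put $A=\eps\sum_riq_r\nu_r$ and $S=S(A)$. By \eqref{eq:Sdiag}, the claim is that $G_n(q,z)/\ell(S^n)\to\Theta(z)$. By \eqref{eq:mean}, for fixed $y$ the bound in (a) has the same order as $|\ell(S^n)|$. So does $\|\ell\|\|S\|^n$.

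Expand $\prod_j(S+V_j)$, and let $G_{n,l}$ be the contribution of the terms with $l$ factors $V_j$. Because of the factor $2$ in Lemma \ref{lem:vertex}, the proof of (a) gives $\sum_l2^l|G_{n,l}|=O(|\ell(S^n)|)$. It is therefore enough to find the limit for each fixed $l$.

Since $A\to A_\tau$, expanding \eqref{eq:scaled} to order $\eps^2$ gives
\[
V_j=\frac{\Pf A}n\big(\pi_j+\pi_j'+o(1)\big),\qquad
\pi_j=\sum_{r<s}t_{rs}\big(\chi_{j,rs}^{+}\chi_{j,rs}^{-}+Y_{j,rs}+\delta_2\big).
\]
Here $\chi^+_{j,rs}$ and $\chi^-_{j,rs}$ are the coefficients of $\bp_r\bp_s$ and $\psi_s\psi_r$ in $\chi_j$, and $Y_{j,rs}$ is the coefficient of $\nu_r\nu_s$ in $\chi'_j$. The error is a polynomial of bounded degree whose coefficients tend to zero. The term $\pi_j'$ comes from $\chi_j\Phi_1^2$ and $\Phi_1\Phi_3$. All moments of bounded order of the Gaussian variables are bounded, by Wick's formula, so the errors contribute $o(|\ell(S^n)|)$ to $G_{n,l}$.

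Suppose that $b=0$. Then $\pi'_j$ is $O(\eps^{1/2})$ in our norm and can be dropped. Also $S$ is central, and $(\Pf A)^l\ell(S^{n-l})\sim\ell(S^n)$ by \eqref{eq:det}.

Suppose that $b>0$. Let $\Pi$ be the projection onto the subspace where $[\cc_r,\cc_r^*]=\tau_r$ for all $r$. By \eqref{eq:Sdiag}, $S$ has an eigenvalue $\lambda\sim\Pf A$ such that
\begin{equation}\label{eq:gap}
(S/\lambda)^p=\Pi+O(e^{-c\eps p})\qquad(p\ge0).
\end{equation}
For all but $o(n^l)$ choices of the positions of the $V_j$, every power of $S$ in the product has exponent at least $n^{2/3}$. We may therefore replace each $V_j$ by $\Pi V_j\Pi$. Each term of $\pi'_j$ is a multiple of $\cc_r\cc_s$ or $\cc_r^*\cc_s^*$, or is $\cc_r$ or $\cc_r^*$ times a coefficient of $\Phi_3$. Each of these reverses some $[\cc_r,\cc_r^*]$, so $\Pi\pi_j'\Pi=0$.

In both cases, we conclude that
\[
\frac{G_{n,l}}{\ell(S^n)}=\frac1{n^l}\sum_{j_1<\dots<j_l}\E[\pi_{j_1}\cdots\pi_{j_l}]+o(1)=\frac1{l!}\,\E\Big(\frac1n\sum_j\pi_j\Big)^l+o(1).
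\]
For $j\ne j'$, the variables $Y_{j,rs}$ and $Y_{j',r's'}$ have covariance $\kappa_{22}$ if $(r,s)=(r',s')$ and $0$ otherwise, as one reads off from $\frac14\kappa_{22}u^2v^2$. By Wick's formula, the main term on the right is the coefficient of $x^l$ in
\[
\prod_{r<s}\det(1-xzt_{rs}\Sigma_n/n)^{-1}\exp\big(x\delta_2t_{rs}+\tfrac12x^2\kappa_{22}(1-\tfrac1n)\big).
\]
Letting $n\to\infty$ and summing over $l$ gives $\Theta(z)$.

\paragraph{Conclusion}
If $\sigma\ne\pm1$, the polynomials $G_n(q,z)/\ell(S^n)$ are uniformly bounded on $|z|<z_0$, and they converge to $\Theta(z)$ near $0$. By Vitali's theorem they converge to $\Theta(z)$ on the whole disc.
\end{proof}

\subsection{The first and third cases of Theorem \ref{thm:herm}}\label{sec:sum}

If $\sigma\ne\pm1$, we take $A_j^{(2)}$ to be $i\sum Q_{rs}\bp_r\psi_s$ plus a pair field with covariance $\Sigma_n$. Then $\delta_2=d_2-1$. Unitary substitutions $\psi\mapsto U\psi$, $\bp\mapsto\bp U^*$ preserve $u$ and $v$, so Remark \ref{rem:inv} lets us diagonalize $Q$.

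If $\sigma=1$ and $b=0$, the matrix $Z$ is real. We take $A_j^{(2)}=A[H]$ and diagonalize it as in Section \ref{sec:sym}. Then $\delta_2=d_2-2$.

With $(\beta,z)=(2,1)$ in the first case and $(\beta,z)=(4,0)$ in the second, we obtain
\begin{equation}\label{eq:qint}
f_k(n)=\frac{n^{kn/2}}{(2\pi)^{k/2}M_\beta(k)}\int_{\mathbb R^k}G_n(q,z)\,|\Delta(q)|^\beta e^{-|q|^2/2}\,dq .
\end{equation}
The normalization is Mehta's integral \cite[Ch.~17]{Me}. After scaling and translation, the same integral gives
\begin{equation}\label{eq:mehta}
\int_{\mathbb R^l}|\Delta(y)|^\beta\prod_re^{-y_r^2-wy_r-w^2/4}\,dy=(2\pi)^{l/2}\,2^{-(l+\beta\binom l2)/2}M_\beta(l)\qquad(w\in\mathbb C).
\end{equation}

Fix a sign pattern $\tau$ with $k_+$ plus signs and $k_-$ minus signs, and split $y$ into $y^+$ and $y^-$ accordingly. We have $|\Delta(q)|\le Cn^{k_+k_-/2}(1+|y|)^C$. For fixed $y$,
\[
|\Delta(q)|\sim(2\sqrt n)^{k_+k_-}|\Delta(y^+)\Delta(y^-)|,\qquad
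e^{-|q|^2/2}\prod_r(i\eps q_r)^n\sim i^{n(k_+-k_-)}e^{-kn/2-|y|^2}.
\]
Proposition \ref{prop:cond}(a) justifies dominated convergence. By Proposition \ref{prop:cond}(b), \eqref{eq:mean}, and \eqref{eq:mehta}, the pattern $\tau$ contributes to \eqref{eq:qint} a term asymptotic to
\[
\frac{M_\beta(k_+)M_\beta(k_-)}{M_\beta(k)}\,
\frac{(2\sqrt n)^{\beta k_+k_-}}{2^{\left(k+\beta\binom{k_+}2+\beta\binom{k_-}2\right)/2}}
\Big(\frac ne\Big)^{kn/2}\Theta(z)\;i^{n(k_+-k_-)}\mu_n^{k_+}\overline{\mu_n}^{\,k_-}.
\]
The patterns with $|k_+-k_-|\le1$ dominate. For these, $t_{rs}=1$ for $N_+$ pairs and $t_{rs}=-1$ for $N_-$ pairs, and $N_+-N_-=m$. So
\[
\Theta(z)=e^{m\delta_2+\binom k2\kappa_{22}/2}\,\mathcal E(z)^{-N_+}\mathcal E(-z)^{-N_-}.
\]
For even $k$ there are $\binom km$ such patterns. For odd $k$ there are two families of $\binom km$ patterns, with complex conjugate contributions. Adding them gives the first and third cases of Theorem \ref{thm:herm}.

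\begin{example}
For $k=2$ we have $\Gamma_4=\frac43$. Suppose that $Z$ is symmetric and that its diagonal entries have the same law as the others. Then
\[
f_2(n)\sim\tfrac43n^2(n/e)^n(1+a^2n)e^{\kappa_4/2-1},
\]
which agrees with the leading term found in \cite{BLP}.
\end{example}

\subsection{Real fluctuations with a non-real mean}

Now let $\sigma=1$ and $b>0$. We again take $A_j^{(2)}=A[H]$, so $\delta_2=d_2-2$. The mean breaks the symplectic invariance, and the conditional expectation $G_n(H)$ also depends on the eigenvectors of $H$.

Put $A=\eps A[H]$ and $A_0=A[H_0]$, where $H_0=U\operatorname{diag}(\tau,\tau)U^*$. Then $|A|=\eps|q|$ and $\dist(A)=|A-A_0|=\eps|y|$. Let $Q_0,B_0$ be the blocks of $H_0$. From $H_0^2=1$ we get
\begin{equation}\label{eq:invol}
Q_0^2+B_0B_0^*=1,\qquad Q_0B_0+B_0Q_0^T=0 .
\end{equation}
Put $\mathcal D=k-\tr|Q_0|$. By \eqref{eq:invol}, $\mathcal D\ge\frac12\tr B_0B_0^*$, with equality up to $O(\|B_0\|^4)$.

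\paragraph{The upper bound}
We have $\int\Psi\overline\Psi e^A=-(i\eps H)^{-1}\Pf A$. This is immediate for diagonal $H$, and it follows in general by a symplectic substitution. Let $Q',B'$ be the blocks of $(\eps H)^{-1}$. Then
\begin{equation}\label{eq:X}
X(A)=-i\delta_1\tr Q'+b\sum_{r,s}Q'_{rs}[\cc_s,\cc_r^*]+b\sum_{r,s}\big(\overline{B'_{rs}}\,\cc_s\cc_r-B'_{rs}\,\cc_r^*\cc_s^*\big).
\end{equation}
The middle term is Hermitian and the other two are anti-Hermitian. At $A_0$ we have $Q'=Q_0$, and the middle term has largest eigenvalue $b\tr|Q_0|$. We apply Lemmas \ref{lem:wick} and \ref{lem:vertex} with $\chi=0$ and $\Lambda=b(k-\mathcal D)$. They show that $e^{b\sqrt n\,\mathcal D}G_n(H)$ satisfies the bound in Proposition \ref{prop:cond}(a).

\paragraph{The limit}
We claim that if $\tau$ and $y$ are fixed, $n\to\infty$, and $\mathcal D\to0$, then
\begin{equation}\label{eq:claim}
G_n(H)\sim e^{-b\sqrt n\,\mathcal D}\,G_n(q,0).
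\end{equation}
Unitary invariance still holds, so we may assume that $Q_0$ is diagonal and tends to $\operatorname{diag}(\tau)$. By \eqref{eq:invol}, $(B_0)_{rs}=0$ unless $\tau_r\ne\tau_s$. For such $r,s$, the operators $\cc_s\cc_r$ and $\cc_r^*\cc_s^*$ annihilate $\Pi$ from both sides. Since $\tr Q_0=\sum_r\tau_r$, it follows that
\[
X(A_0)\Pi=\Pi X(A_0)=\lambda_0\Pi,\qquad \lambda_0=b(k-\mathcal D)-i\delta_1\sum_r\tau_r .
\]
As a $2^k\times2^k$ matrix, $X(A_0)$ tends to the normal matrix $X(A_\tau)$. So $\lambda_0$ is a simple eigenvalue, and its real part exceeds those of the others by $2b-o(1)$.

Write $S(A)/\Pf A=1+\eps X(A_0)+\eps^2X'$, where $X'$ is bounded. By first order perturbation theory, \eqref{eq:gap} holds for $S(A)$ with a projection $\Pi+O(\eps)$ and with an eigenvalue $\lambda$ satisfying
\[
\frac{\lambda}{\Pf A}=1+\eps\lambda_0+\eps^2\tr(\Pi X')+O(\eps^3),\qquad
\Big(\frac\lambda{\Pf A}\Big)^n\sim e^{\sqrt n\,\lambda_0-\lambda_0^2/2+\tr(\Pi X')}.
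\]
The quantity $\tr(\Pi X')$ is continuous in $(U,\eps)$, so we may find its limit by taking $B_0=0$ and $\eps\to0$. Up to $o(1)$, $X'$ is $(X(A)-X(A_0))/\eps$ plus a term which depends only on $A_0=A_\tau$. By \eqref{eq:X}, $\tr(\Pi X(A))$ depends only on
\[
\tr Q'=\sum_r(\eps q_r)^{-1}\qquad\text{and}\qquad\tr(Q'Q_0)=\sum_r|\eps q_r|^{-1}.
\]
So $\tr(\Pi X')$ has the same limit as for diagonal $H$. Hence $\lambda^n$ is asymptotic to $e^{-b\sqrt n\,\mathcal D}$ times its value for diagonal $H$. Finally, $A\to A_\tau$, so $V_j$ has the same expansion as in the proof of Proposition \ref{prop:cond}(b). That proof now gives \eqref{eq:claim}.

\paragraph{Conclusion}
The weight $e^{-b\sqrt n\,\mathcal D}$ concentrates on $\mathcal D=0$. Each sign pattern therefore contributes its value from Section \ref{sec:sum} with $(\beta,z)=(4,0)$, multiplied by $\E_Ue^{-b\sqrt n\,\mathcal D}$.

Let $\mathcal G_4$ be the manifold of all $H_0$ with the given signature, and let $\mathcal G_2$ be its submanifold $B_0=0$. We use the metric $\tr Q^2+\tr BB^*$. We have $\dim\mathcal G_\beta=\beta k_+k_-$, and $\mathcal D$ is half the squared distance to $\mathcal G_2$, to leading order. By Laplace's method,
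\[
\E_Ue^{-b\sqrt n\,\mathcal D}\sim\frac{\vol\mathcal G_2}{\vol\mathcal G_4}\Big(\frac{2\pi}{b\sqrt n}\Big)^{k_+k_-}.
\]
The total power of $n$ is $\frac32k_+k_-$, so the same patterns dominate as before.

It remains to find the volumes for these patterns. In the Gaussian ensemble with parameter $\beta$, consider the expectation of $\prod_r|q_r|^n$ on the event $k_+=m$. The computation in Section \ref{sec:sum} shows that it is asymptotic to $\Gamma_\beta n^{\beta N_+/2}(n/e)^{kn/2}$. We can also apply Laplace's method in the space of matrices. There $\sqrt n\,\mathcal G_\beta$ has codimension $k+\beta N_-$, and the integrand decays like $e^{-|y|^2}$ in the normal directions. Comparing the two results gives
\[
\Gamma_\beta=\vol(\mathcal G_\beta)\,(2\pi)^{-\beta N_+/2}\,2^{-(k+\beta N_-)/2}.
\]
Thus $\Gamma_4n^{2N_+}\E_Ue^{-b\sqrt n\,\mathcal D}\sim\Gamma_2\,2^{-N_-}b^{-N_+}n^{3N_+/2}$. This completes the proof of Theorem \ref{thm:herm}.\qed

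\subsection{Skew-symmetric matrices}

\begin{proof}[Proof of Theorem \ref{thm:skew}]
We may assume $b\ge0$. Take $Z=iY$. Then $\kappa_{22}=\kappa_4$, $w=b$, $D=0$, and $K$ is a polynomial in $u-v$. Put $\theta_{2r-1}=(\psi_r+\bp_r)/\sqrt2$ and $\theta_{2r}=i(\psi_r-\bp_r)/\sqrt2$. Then
\[
u-v=\sum_\alpha\theta_\alpha\theta'_\alpha,\qquad \theta_{2r-1}\theta_{2r}=i\nu_r,\qquad
K_2=\sum_{\alpha<\alpha'}\theta_\alpha\theta_{\alpha'}\theta'_\alpha\theta'_{\alpha'} .
\]
So we may take $A_j^{(2)}=\sum_{\alpha<\alpha'}g_{\alpha\alpha'}\theta_\alpha\theta_{\alpha'}$ with independent real standard Gaussian coefficients. All $\delta_l$ vanish.

By Remark \ref{rem:inv} for the group $SO(2k)$, we may replace this form by $\sum_riq_r\nu_r$. Here $q\in\mathbb R^k$ has the eigenvalue density of a Gaussian skew-symmetric matrix \cite{Me},
\[
\frac{\prod_{r<s}(q_r^2-q_s^2)^2\,e^{-|q|^2/2}}{(2\pi)^{k/2}\,k!\prod_{j=1}^{k-1}(2j)!}.
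\]
We now argue as in Section \ref{sec:sum}, using Proposition \ref{prop:cond} with $z=0$. For every sign pattern, $\prod_{r<s}(q_r^2-q_s^2)^2\sim(4n)^{\binom k2}\Delta(y)^2$ and $\Theta(0)=e^{\binom k2\kappa_4/2}$. Since $n$ is even and $\mu_n$ is real, all $2^k$ patterns contribute equally. Their common phase $i^{kn}$ is accounted for by $\det Z=i^n\det Y$. By \eqref{eq:mehta} with $\beta=2$ and $l=k$,
\[
\E[\det(Y)^k]\sim2^k(4n)^{\binom k2}\,2^{-k/2-\binom k2}\frac{M_2(k)}{k!\prod_{j=1}^{k-1}(2j)!}\,e^{\binom k2\kappa_4/2}\Big(\frac ne\Big)^{kn/2}\mu_n^k .
\]
Since $\gamma_n=1$ for $b=0$ and $\gamma_n=\frac12$ for $b>0$, this is the stated formula.
\end{proof}

\end{document}
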